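\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\biid}{\beta^{\mathrm{iid}}}
\newcommand{\bex}{\beta^{\mathrm{ex}}}

\begin{document}

\title{On the calibration of estimators of the Lambda value at risk:\\
lower bounds, optimal stopping and recalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk forecasts are commonly backtested by comparing the frequency of exceedances with the announced level. \citet{BPR} proved that the Lambda value at risk ($\Lambda VaR$) passes this test, as $VaR$ does, when it is computed from the true continuous conditional distributions. For $VaR$ the property survives estimation from $n$ observations, with a distribution-free error $O(1/n)$. We show that this fails for every non-decreasing, non-constant, right-continuous $\Lambda$ bounded away from $0$ and $1$. Consider any deterministic, symmetric and monotone estimator whose median does not exceed the $(\Lambda+\delta)$-quantile. For small $\delta$ and large $n$, its worst-case calibration error over continuous i.i.d.\ models is at least of order $\min\{n^{-1/2},(n\delta)^{-1}\}$, and over exchangeable models it is bounded away from zero. Both bounds are of the right order for two-valued $\Lambda$. For the historical estimator we find the exact asymptotic constant in the i.i.d.\ case: it is the value of optimally stopping a Brownian bridge on the closure of the range of $\Lambda$. The i.i.d.\ error returns to $O(1/n)$ if the window has a Poisson length, or if the calibration function is divided by $1-\Lambda$.
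\end{abstract}

\noindent\textit{JEL Classification}: C13, C14, G17

\section{Introduction}

A forecast of the value at risk ($VaR$) at level $\lambda$ announces that the next return will fall below a threshold with probability $\lambda$. Historical simulation keeps this promise almost exactly. If the returns are exchangeable and have no ties, the next one falls below the $k$-th smallest of the previous $n$ with probability $k/(n+1)$. Thus the level is missed by only $O(1/n)$ on average, although an empirical quantile fluctuates on the scale $n^{-1/2}$. Averages of this kind underlie the notion of unbiased risk estimation of \citet{PS}.

The Lambda value at risk of \citet{FMP} lets the level depend on the threshold:
\[
\Lambda VaR(F):=-T_\Lambda(F),\qquad T_\Lambda(F):=\inf\{x\in\R: F(x)>\Lambda(x)\}.
\]
\citet{BPR} transferred three properties from $VaR$ to $\Lambda VaR$ under suitable conditions: robustness of the historical estimator, elicitability, and consistency in the sense of \citet{Davis}. The last one says that the long-run average of
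\begin{equation}\label{eq:l}
l(x,y):=\Lambda(x)-\one_{(y\le x)}
\end{equation}
vanishes when $x$ is the correct forecast and $y$ the realized return. They suggest this average as a backtesting statistic; see also \citet{CP}. Continuity and convexity of level sets have since been studied by \citet{BP} and almost completely characterized by \citet{BL}. The consistency theorem, however, concerns a forecaster who knows the true distribution.

We ask how far it extends to a forecaster who has to estimate. For continuous non-increasing $\Lambda$, a known argument gives the same error $O(1/n)$ as for $VaR$ (Remark~\ref{rem:dec}). We treat non-decreasing, non-constant $\Lambda$, and obtain three results.

The first is a \emph{lower bound} for all deterministic, symmetric and monotone estimators. Suppose that the median of the estimator never exceeds $T_{\Lambda+\delta}(F)$, with $\delta$ small and $n$ large. Then its worst-case calibration error for i.i.d.\ data is at least a constant times $\min\{n^{-1/2},(n\delta)^{-1}\}$ (Theorem~\ref{thm:lower}). In this class, an error $O(1/n)$ is therefore incompatible with $\delta\to0$. The trade-off is attained when $\Lambda$ takes two values. For exchangeable data the worst-case error does not tend to zero at all.

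The second is the \emph{exact constant} for the historical estimator. Its worst-case i.i.d.\ error is $(V+o(1))/\sqrt n$, where $V>0$ is the value of the optimal stopping problem of \citet{Shepp} for the Brownian bridge, with stopping allowed only on the closure of the range of $\Lambda$ (Theorem~\ref{thm:shepp}).

The third concerns \emph{recalibration}. A window of Poisson length restores the rate $1/n$ for i.i.d.\ data, so the lower bound does not extend to randomized estimators. Alternatively, one can keep the historical estimator and divide \eqref{eq:l} by $1-\Lambda(x)$. Up to a constant factor, no other bounded right-continuous weight does this.

The closest earlier results are in conformal risk control, since $1+l(x,y)$ can be read as a loss that is not monotone in the threshold $x$. \citet{ABFLS} obtain errors $O(1/n)$ for monotone losses and show that their rule can fail for other losses. \citet{A26} gives upper bounds through algorithmic stability. \citet{ALG} prove an upper bound of order $\sqrt{(\log m)/n}$ on a grid of $m$ thresholds, with a matching lower bound for one particular rule and specially constructed losses. Those works aim at one-sided control. Here the criterion is two-sided, the loss is fixed in advance by $\Lambda$, and the lower bound covers a whole class of rules.

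Section~\ref{sec:not} fixes the notation. Sections~\ref{sec:mon}, \ref{sec:hist} and~\ref{sec:recal} contain the three results in turn, and Section~\ref{sec:concl} discusses their scope.

\section{Notations and definitions}\label{sec:not}

\begin{assumption}
Except in Remark~\ref{rem:dec}, $\Lambda$ is right-continuous and non-decreasing, and $a:=\inf\Lambda$ and $b:=\sup\Lambda$ satisfy $0<a<b<1$.
\end{assumption}

We write $\gamma:=a(b-a)$, $N:=n+1$ and $r(\lambda):=\lfloor n\lambda\rfloor+1$, so that
\begin{equation}\label{eq:round}
|\lambda-r(\lambda)/N|\le 1/N\qquad\text{for }\lambda\in(0,1).
\end{equation}
The set of continuous distribution functions is $\mathcal D_c$, and $\inf\emptyset=+\infty$. The positive constants $c,C$ depend only on $a$ and $b$.

An \emph{estimator} is a symmetric Borel function $t:\R^n\to\R$; the associated capital requirement is $-t$. It is \emph{monotone} if it is non-decreasing in each argument, so that better returns never call for more capital. The historical estimator $t^h$ is $T_\Lambda$ applied to the empirical distribution, and it is monotone. For data $y_1<\dots<y_n$,
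\begin{equation}\label{eq:hist}
t^h=y_K,\qquad K:=\min\{k:\Lambda(y_k)<k/n\},\qquad K=r(\Lambda(t^h)).
\end{equation}
The last identity holds because $(K-1)/n\le\Lambda(y_K)<K/n$.

\begin{definition}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with distribution $F\in\mathcal D_c$. The \emph{calibration error} of $t$ and its worst case are
\[
\beta(t,F):=\E\big[l(t(Y_1,\dots,Y_n),Y_{n+1})\big]=\E[\Lambda(t)-F(t)],\qquad
\biid(t):=\sup_{F\in\mathcal D_c}|\beta(t,F)|.
\]
\end{definition}

If $t$ is applied on a rolling window, the terms $l(t(Y_{k-n},\dots,Y_{k-1}),Y_k)$ are bounded, stationary and $n$-dependent. Their average, which is the backtesting statistic of \citet{BPR}, therefore converges almost surely to $\beta(t,F)$.

For $y=(y_1<\dots<y_N)$, let $y^{-j}$ be $y$ with its $j$-th entry removed. We call $j$ an \emph{exceedance} if $y_j\le t(y^{-j})$, and set
\[
G_t(y):=\frac1N\sum_{j=1}^N l(t(y^{-j}),y_j),\qquad \bex(t):=\sup_y|G_t(y)|.
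\]
For an exchangeable vector without ties, the calibration error is the expectation of $G_t$ at the order statistics. A uniformly permuted $y$ is exchangeable, so $\bex(t)$ is the worst-case error over all such vectors.

To tie $t$ to the functional $T_\Lambda$ we need only a weak, one-sided requirement.

\begin{definition}
Let $\delta\ge0$. An estimator is \emph{$\delta$-prudent} if
$\Prob\big(t(Y_1,\dots,Y_n)\le T_{\Lambda+\delta}(F)\big)\ge1/2$ for every $F\in\mathcal D_c$.
\end{definition}

Every median of $\mathrm{Bin}(n,p)$ lies in $[\lfloor np\rfloor,\lceil np\rceil]$ \citep{KB}. It follows that $t^h$ is $(1/n)$-prudent. Indeed, if $x=T_{\Lambda+1/n}(F)$ is finite, then $nF(x)\ge n\Lambda(x)+1$. With probability at least $1/2$, the number of observations in $(-\infty,x]$ is at least $\lfloor nF(x)\rfloor>n\Lambda(x)$, and then $t^h\le x$.

\begin{remark}\label{rem:dec}
If $\Lambda$ is instead continuous and non-increasing, with values in $(0,1)$, then $\biid(t^h)\le\bex(t^h)\le2/N$. This is essentially the argument of \citet{ABFLS}. Let $H(x):=\#\{j:y_j\le x\}$, $x^-:=\inf\{H>n\Lambda\}$ and $x^+:=\inf\{H-1>n\Lambda\}$. Each $t_j:=t^h(y^{-j})$ lies in $[x^-,x^+]$, so the number $e$ of exceedances satisfies
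\[
n\Lambda(t_j)\le n\Lambda(x^-)\le H(x^-)\le e\le H(x^+)\le n\Lambda(x^+)+2\le n\Lambda(t_j)+2 .
\]
Hence $|N\Lambda(t_j)-e|\le2$ for every $j$.
\end{remark}

\section{Monotone estimators}\label{sec:mon}

One might hope to remove the calibration error by interpolating, smoothing or shifting the historical estimator. The next theorem limits what any such correction can achieve while it preserves monotonicity.

\begin{theorem}\label{thm:lower}
Let $t$ be a monotone $\delta$-prudent estimator, and suppose that $d:=\delta+1/N\le\gamma/4$. Then
\[
\biid(t)\ \ge\ \frac{\gamma}{20}\,\min\Big\{\frac1{\sqrt N},\ \frac{\gamma}{4dN}\Big\},
\qquad\qquad \bex(t)\ \ge\ \gamma-d .
\]
\end{theorem}

We test $t$ on returns that form two clusters, one where $\Lambda\approx a$ and one where $\Lambda\approx b$. As the lower cluster gains points, the estimate must leave the upper one. At that count, $G_t$ has a positive spike of size at least $\gamma-d$. Monotonicity allows the spike to be compensated on one side only, and prudence forces the compensation to be spread over many counts.

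The following lemma makes this precise. It uses Ramsey's theorem: if the $N$-element subsets of $\mathbb N$ are coloured with finitely many colours, there is an infinite set all of whose $N$-element subsets have the same colour. Reducing an arbitrary rule to a comparison-based one in this way is an idea from complexity theory; see \citet{Yao} and \citet{ALMM}. Write $\pi_p(k):=\binom Nk p^k(1-p)^{N-k}$.

\begin{lemma}\label{lem:ramsey}
Under the assumptions of Theorem~\ref{thm:lower}, there are integers $e_0,\dots,e_N$ and $0\le k_1\le k_2\le N$, and numbers $b\ge\lambda_0\ge\dots\ge\lambda_n\ge a$, with the following properties. Here
\[
g_k:=\frac{k\lambda_{k-1}+(N-k)\lambda_k-e_k}{N}\qquad(0\le k\le N),
\]
and terms with a zero coefficient are omitted.
\begin{itemize}
\item[i)] $e_k=k$ on $[k_1,k_2]$, and $e_k$ is non-increasing on $[0,k_1]$ and on $[k_2,N]$.
\item[ii)] $\lambda_k=b$ for $k<k_1$, and $\lambda_k=a$ for $k\ge k_2$.
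\item[iii)] $|g_k|\le\bex(t)$ for all $k$, and $|\sum_k\pi_p(k)g_k|\le\biid(t)$ for all $p\in[0,1]$.
\item[iv)] $k_2\le n(a+\delta)+1$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $a+\delta<b$, we can fix $\eta>0$ with $a+\delta+2\eta<1$. Choose strictly increasing sequences $(u_i)$ and $(v_i)$ with $\sup_iu_i<v_1$, $\Lambda(u_i)\le a+\eta$ and $\Lambda(v_i)\ge b-\eta$. For $S=\{i_1<\dots<i_N\}$ and $0\le k\le N$, put
\[
y(S,k):=(u_{i_1},\dots,u_{i_k},v_{i_{k+1}},\dots,v_{i_N}).
\]
We call the first $k$ entries \emph{low}. Colour $S$ by recording, for all $k$ and $j$, whether $j$ is an exceedance of $y(S,k)$, together with the integer $\lfloor\Lambda(t(y(S,k)^{-j}))/\eta\rfloor$. By Ramsey's theorem we may pass to a subsequence of the indices and assume that all $S$ have the same colour.

\emph{Exceedances.} As $j$ increases, $y_j$ increases and $y^{-j}$ decreases coordinatewise. Hence the exceedances of $y(S,k)$ are the indices $j\le e_k$, for an integer $e_k\in[0,N]$ that does not depend on $S$. Passing from $y(S,k)$ to $y(S,k+1)$ lowers entry $k+1$ and changes nothing else. By monotonicity,
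\[
j\le e_{k+1}\ \Rightarrow\ j\le e_k\quad(j\ne k+1),\qquad\qquad
k+1\le e_k\ \Rightarrow\ k+1\le e_{k+1}.
\]
Consequently:
\begin{itemize}
\item if $e_k>k$, then $k+1\le e_{k+1}\le e_k$;
\item if $e_k=k$, then $e_{k+1}\le k+1$;
\item if $e_k<k$, then $e_{k+1}\le e_k$.
\end{itemize}
Thus $e_k-k$ is non-increasing and cannot jump from a positive to a negative value. It is non-negative at $k=0$ and non-positive at $k=N$. Its zeros therefore form a non-empty interval $[k_1,k_2]$, and i) follows.

\emph{Levels.} Any vector $y(S,k')^{-j}$ with $k$ low entries can be written as $y(S',k)^{-N}$, by appending a large index. So $\eta\lfloor\Lambda(t)/\eta\rfloor$ has the same value $\lambda_k$ on all such vectors. By monotonicity, $\lambda_k$ is non-increasing. If $k<k_1$, then $k+1$ is an exceedance of $y(S,k)$, whence $\lambda_k\ge b-2\eta$. If $k_2\le k\le n$, then $k+1$ is not an exceedance of $y(S,k+1)$, whence $\lambda_k\le a+\eta$. Moreover $|G_t(y(S,k))-g_k|\le\eta$, so $|g_k|\le\bex(t)+\eta$.

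\emph{Continuous models.} Let $F_{p,M}\in\mathcal D_c$ spread mass $p/M$ uniformly on each cell $[u_i,u_{i+1}]$ with $1\le i\le M$, and mass $(1-p)/M$ uniformly on each cell $[v_i,v_{i+1}]$ with $M+3\le i\le2M+2$. Call a sample \emph{separated} if the cell indices of any two observations differ by at least $2$. The probability of this event tends to one as $M\to\infty$.

Let $y$ be a separated sample of size $N$ with $k$ points in the low cells. Rounding each point to either end of its cell produces some $y(S,k)$. Round $y_j$ up and the other points down, and then do the opposite. Monotonicity shows that $j$ is an exceedance of $y$ if and only if $j\le e_k$. It also shows that $\lfloor\Lambda(t(y^{-j}))/\eta\rfloor$ is unchanged by rounding. Hence $|G_t(y)-g_k|\le\eta$. Since $k$ has law $\pi_p$, letting $M\to\infty$ gives $|\sum_k\pi_p(k)g_k|\le\biid(t)+\eta$.

\emph{Prudence.} Take $p=a+\delta+2\eta$, so that $T_{\Lambda+\delta}(F_{p,M})\le u_{M+1}$. Consider a separated sample of size $n$ with $k<k_2$ points in the low cells. Round it down and insert $u_{M+2}$. The result is some $y(S,k+1)$, in which the inserted point has rank $k+1\le e_{k+1}$. The estimate from the original sample is therefore at least $u_{M+2}>T_{\Lambda+\delta}(F_{p,M})$. Letting $M\to\infty$, prudence gives $\Prob(\mathrm{Bin}(n,p)\ge k_2)\ge1/2$. The bound on binomial medians yields $k_2\le np+1$.

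Finally, let $\eta\to0$ along a sequence on which the $e_k$ are constant and the $\lambda_k$ converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By iv), $k_1/N\le k_2/N\le a+d$. Hence i) and ii) give
\begin{equation}\label{eq:spike}
g_{k_1}\ge a-\frac{k_1}{N}(1-b+a)\ge\gamma-d,\qquad
g_k\ge a-\frac{k_2}{N}\ge-d\quad(k\ge k_1).
\end{equation}
The first inequality proves the bound on $\bex(t)$.

Put $\varepsilon:=\biid(t)$. Taking $p=0$ and $p=1$ in iii) gives $|g_0|,|g_N|\le\varepsilon$. For $k<k_1$ we have $g_k=b-e_k/N\ge g_0$, and for $k>k_2$ we have $g_k=a-e_k/N\le g_N$. On $[k_1,k_2]$ the sequence $g_k$ is decreasing, because $g_k+k/N$ is then a weighted mean of $\lambda_{k-1}$ and $\lambda_k$. Let $k_0$ be the last index in $[k_1,k_2]$ with $g_{k_0}\ge0$; it exists by \eqref{eq:spike}. Then
\begin{equation}\label{eq:sign}
g_k\ge-\varepsilon\quad(k\le k_0),\qquad\qquad g_k\le\varepsilon\quad(k>k_0).
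\end{equation}

Set $W:=\gamma/(4d)$, $z:=\max\{k_0,k_1+W\}$, $s:=N^{-1/2}$ and $p:=k_1/N$. Define
\[
\varphi(k):=\pi_p(k)\big(1-\exp(s(k-z))\big)=\pi_p(k)-\theta\,\pi_q(k),
\]
where $q:=p\exp(s)/(1-p+p\exp(s))$ and $\theta:=\sum_k\pi_p(k)\exp(s(k-z))$. Since $z\ge Np$, Hoeffding's lemma gives $\theta\le\exp(Ns^2/8)=\exp(1/8)$. By iii),
\[
\sum_k\varphi(k)g_k\le(1+\theta)\varepsilon .
\]

We now bound this sum from below. The function $\varphi$ is non-negative for $k\le z$ and non-positive for $k>z$. Since $k_1$ is a mode of $\pi_p$, we also have $\varphi(k)\le\varphi(k_1)$ for $k_1\le k\le z$. By \eqref{eq:spike}, the term $k=k_1$ is at least $\frac34\gamma\varphi(k_1)$. There are at most $W$ terms with $k_0<k\le z$, and each is at least $-d\varphi(k_1)$. By \eqref{eq:sign}, every remaining term is at least $-\varepsilon|\varphi(k)|$. As $\sum_k|\varphi(k)|\le1+\theta$, we obtain
\[
\tfrac12\gamma\,\varphi(k_1)\le2(1+\theta)\varepsilon .
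\]

For $0<k_1<N$, a standard form of Stirling's bound gives $\pi_p(k_1)\ge(8Np(1-p))^{-1/2}\ge(2N)^{-1/2}$ \citep[Ch.~10, Lemma~7]{MS}. At the endpoints $\pi_p(k_1)=1$. Using $1-\exp(-x)\ge(1-\exp(-1))\min\{1,x\}$ for $x\ge0$, we conclude that
\[
\varepsilon\ \ge\ \frac{1-\exp(-1)}{4\sqrt2\,(1+\exp(1/8))}\cdot\frac{\gamma}{\sqrt N}\,\min\Big\{1,\frac W{\sqrt N}\Big\}.
\]
The numerical factor exceeds $1/20$.
\end{proof}

For $1/n\le\delta\le n^{-1/2}$, the historical estimator attains the order of the i.i.d.\ bound for every $\Lambda$, by Theorem~\ref{thm:shepp} below. The next example covers larger $\delta$ when $\Lambda$ has two values.

\begin{example}\label{ex:two}
Let $\Lambda=a$ on $(-\infty,0)$ and $\Lambda=b$ on $[0,\infty)$. Let $n$ be large and $n^{-1/2}\le\delta\le\gamma/5$. We construct a monotone $\delta$-prudent estimator with $\biid(t)\le C/(n\delta)$. Put
\[
w:=\lfloor n\delta\rfloor-1,\qquad k^*:=r(a)+w\le r(b),\qquad \sigma:=a-\frac{k^*}{N}(1-b+a)\in(0,\gamma].
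\]
Choose integers $w\ge h_0\ge h_1\ge\dots\ge0$ with sum $\lfloor N\sigma\rfloor$ and with $h_i=0$ for $i\ge J:=\lceil N\sigma/w\rceil$. Note that $J\le C/\delta\le C\sqrt n$. If the sample has $k$ negative entries, let $t$ be its order statistic of rank
\[
r(b)\quad\text{if }k<k^*,\qquad\qquad r(a)+h_{k-k^*}\quad\text{if }k\ge k^*.
\]
The rank is non-increasing in $k$, so $t$ is monotone. If $x=T_{\Lambda+\delta}(F)$ is finite, then with probability at least $1/2$ there are at least $r(\Lambda(x))+w$ observations in $(-\infty,x]$. On this event $t\le x$, so $t$ is $\delta$-prudent.

We have $t<0$ exactly when $k\ge k^*$. For $y\in\R^N$ with $k$ negative entries, it follows that
\[
G_t(y)=\begin{cases}
b-r(b)/N,&k<k^*,\\
\sigma,&k=k^*,\\
a-r(a)/N-h_{k-k^*-1}/N,&k>k^*.
\end{cases}
\]
With $p=F(0)$, \eqref{eq:round} therefore gives
\[
|\beta(t,F)|\le\frac2N+\sum_{i<J}\frac{h_i}{N}\,\big|\pi_p(k^*)-\pi_p(k^*+i+1)\big|.
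\]
All the counts involved lie in $[aN,bN]$, where $|\pi_p(k+1)-\pi_p(k)|\le C/N$ uniformly in $p$. For $p\notin[a/2,(1+b)/2]$ this follows from Hoeffding's inequality. For the other $p$, Fourier inversion bounds the difference by $\int_{-\pi}^{\pi}|x|\exp(-2Np(1-p)\sin^2(x/2))\,dx\le C/N$. Hence $|\beta(t,F)|\le(2+CJ)/N$, as required.
\end{example}

\section{Historical estimator}\label{sec:hist}

We turn to the estimator whose robustness was studied by \citet{BPR}. Its error on a given data set can be computed exactly.

\begin{proposition}\label{prop:loo}
For $y_1<\dots<y_N$, let $\kappa:=\min\{k:\Lambda(y_k)<k/n\}$, $L:=\Lambda(y_\kappa)$ and $L':=\Lambda(t^h(y^{-1}))$. The exceedances are the indices $j\le\kappa$, we have $L'\ge L$, and
\begin{equation}\label{eq:loo}
G_{t^h}(y)=\Big(L-\frac\kappa N\Big)+\frac\kappa N\,(L'-L)\ \ge\ -\frac1N .
\end{equation}
Moreover $|\bex(t^h)-\Gamma|\le1/N$, where $\Gamma:=\sup_x\Lambda(x)(b-\Lambda(x))$.
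\end{proposition}

\begin{proof}
As in \eqref{eq:hist}, $\kappa=r(L)\le n$. If $j>\kappa$, then $t^h(y^{-j})=y_\kappa<y_j$. Let $j\le\kappa$. For $i<\kappa$, the $i$-th entry of $y^{-j}$ is at least $y_i$, so the rule \eqref{eq:hist} does not select it. For $i\ge\kappa$, that entry is $y_{i+1}$. Thus $t^h(y^{-j})$ is the same for all $j\le\kappa$, and it is at least $y_{\kappa+1}$. Together with \eqref{eq:round}, this proves \eqref{eq:loo}.

If $L'$ is replaced by $b$, the expression in \eqref{eq:loo} becomes $L(b-L)+(L-\kappa/N)(1-b+L)$, which is within $1/N$ of $L(b-L)$. This gives the upper bound on $\bex(t^h)$. For the lower bound, fix $x$, let $r(\Lambda(x))$ points decrease to $x$, and send the others to $+\infty$. Then $L\to\Lambda(x)$ and $L'\to b$.
\end{proof}

If $\Lambda$ has two values, or if $a\ge b/2$, then $\Gamma=\gamma$. In these cases the constant $\gamma$ in the exchangeable bound of Theorem~\ref{thm:lower} is sharp.

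For i.i.d.\ data, the rule \eqref{eq:hist} scans the sample from the left and stops at the first point where the empirical distribution is high enough. Choosing $F$ amounts to choosing a stopping boundary. Let $B$ be a standard Brownian bridge on $[0,1]$. For a compact set $D\subset(0,1)$, put
\[
V(D):=\sup\{\E[B_\tau]:\ \tau\text{ is a stopping time of $B$ with values in }D\}.
\]

\begin{theorem}\label{thm:shepp}
Let $R$ be the closure of $\Lambda(\R)$. Then
\[
\lim_{n\to\infty}\sqrt n\,\biid(t^h)=V(R)\ \ge\ V(\{a,b\})=(b-a)\sqrt{\frac{a}{2\pi(1-a)}} .
\]
\end{theorem}

\begin{proof}
Let $U_{(1)}<\dots<U_{(n)}$ be the order statistics of the uniform variables $U_i=F(Y_i)$, and put $\xi_k:=k/N-U_{(k)}$. Almost surely $Y_i=F^{-1}(U_i)$, where $F^{-1}$ is the left quantile function. So $K$ in \eqref{eq:hist} is a stopping time of $(U_{(k)})$ with values in $r(\Lambda(\R))$. By \eqref{eq:round},
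\begin{equation}\label{eq:xi}
|\beta(t^h,F)-\E[\xi_K]|\le1/N .
\end{equation}
Since $\beta(t^h,F)\ge-1/N$, it is enough to find the limit of $\sqrt n\sup_F\E[\xi_K]$.

For $k<k'$ we have $1-U_{(k')}=(1-U_{(k)})Z$, where $Z\in[0,1]$ is independent of $U_{(1)},\dots,U_{(k)}$ and has mean $(N-k')/(N-k)$. Therefore $M_k:=\xi_k/(1-k/N)$ is a martingale. Its second moment is $k/((N-k)(N+1))$, so $\E|M_K|\le C/\sqrt n$.

\emph{Step 1: finitely many levels.} Let $D=\{\alpha_1<\dots<\alpha_m\}\subseteq R$, and let $j_i=j_i(n)$ be integers with $j_i/n\to\alpha_i$. Both sequences $(\sqrt n\,\xi_{j_i})_i$ and $(B_{\alpha_i})_i$ evolve by maps $x\mapsto Zx+Z'$, where $(Z,Z')$ is independent of the past and $0\le Z\le1$. By backward induction, the continuation values in the two optimal stopping problems are $1$-Lipschitz. The reward minus the continuation value is then non-decreasing. Each problem is thus solved by a \emph{threshold rule}, which stops at the first $i$ where the process is at least $s_i$, for some $s_i\in[-\infty,\infty]$ with $s_m=-\infty$.

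By the central limit theorem for uniform order statistics, $(\sqrt n\,\xi_{j_i})_i$ converges in law to $(B_{\alpha_i})_i$. The limit has a density and the second moments are bounded. Hence, whenever the thresholds converge in $[-\infty,\infty]^m$, the expected rewards converge to that of the limiting rule for $B$. By compactness, the supremum of $\sqrt n\,\E[\xi_{K'}]$ over stopping times $K'$ with values in $\{j_1,\dots,j_m\}$ tends to $V(D)$.

\emph{Step 2: upper bound.} Fix $\eta>0$, and let $D$ consist of the maxima of the non-empty sets $R\cap[i\eta,(i+1)\eta]$, $i\ge0$. Let $K'$ be the smallest element of $r(D)$ that is at least $K$. Then $K'$ is a stopping time which is known at time $K$, and $0\le K'-K\le n\eta+1$. Optional stopping gives
\[
\E[\xi_K]-\E[\xi_{K'}]=\E\Big[\frac{K'-K}{N}\,M_K\Big]\le\frac{C(\eta+1/N)}{\sqrt n},
\]
uniformly in $F$. By Step~1, $\limsup_n\sqrt n\sup_F\E[\xi_K]\le V(D)+C\eta\le V(R)+C\eta$. The same rounding, applied to the martingale $B_u/(1-u)$ on $[0,b]$, shows that $V(R)\le V(D)+C\eta$.

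\emph{Step 3: lower bound.} Keep this $D$, and let $(s_i)$ be optimal thresholds for $V(D)$. Since $\Lambda(\R)$ is dense in $R$, we can choose $j_i\in r(\Lambda(\R))$ with $j_i/n\to\alpha_i$. For $i<m$, let $s_i^n$ be $s_i$ truncated to $[-\log n,\log n]$, and put
\[
p_i:=j_i/N-s_i^n/\sqrt n,\qquad p_0:=0,\qquad p_m:=1 .
\]
For large $n$, both $(j_i)$ and $(p_i)$ are strictly increasing. The sets $I_i:=\{x:r(\Lambda(x))=j_i\}$ are ordered intervals, and they have non-empty interior because $\Lambda$ is right-continuous. Take $F\in\mathcal D_c$ giving mass $p_i-p_{i-1}$ to $I_i$.

If $k<j_1$, the inequality $\Lambda(Y_{(k)})<k/n$ almost surely fails. Otherwise it is almost surely equivalent to $U_{(k)}\le p_i$, where $i$ is the last index with $j_i\le k$. It follows that $K$ is the first $j_i$ for which $U_{(j_i)}\le p_i$. This is the threshold rule with thresholds $s_i^n$. By Step~1, $\sqrt n\,\E[\xi_K]\to V(D)\ge V(R)-C\eta$. Letting $\eta\to0$ proves the limit.

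Finally, $\{a,b\}\subseteq R$ and
\[
V(\{a,b\})=\E\max\Big\{B_a,\frac{1-b}{1-a}B_a\Big\}=\frac{b-a}{1-a}\,\E[B_a^+]=\frac{b-a}{1-a}\sqrt{\frac{a(1-a)}{2\pi}} .\qedhere
\]
\end{proof}

\begin{remark}
The constant depends on $\Lambda$ only through its range. In particular, making a continuous $\Lambda$ smoother or flatter does not reduce it if $a$ and $b$ are kept fixed. \citet{Shepp} showed that the value with unrestricted stopping is $0.369\ldots$. This bounds $V(R)$ for every $\Lambda$. By continuity of $B$, it is approached by continuous $\Lambda$ as $a\to0$ and $b\to1$.
\end{remark}

\section{Recalibration}\label{sec:recal}

The error in Theorem~\ref{thm:shepp} arises because the empirical process is tied down at its right end, so that it is not a martingale. The classical device of Poissonization removes this constraint. Let $\mu:=n/2$, and let $\nu$ be a Poisson variable with mean $\mu$, independent of the data. Define the randomized estimator
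\[
t^P:=\min\Big\{\inf\big\{x:\#\{i\le\min(\nu,n):Y_i\le x\}>\mu\Lambda(x)\big\},\ \max_{i\le n}Y_i\Big\}.
\]
The count is compared with the expected window length $\mu$ and not with the realized one. For each value of $\nu$ the rule is monotone, and a preliminary random permutation of the data makes it symmetric in law.

\begin{proposition}\label{prop:poisson}
For every $F\in\mathcal D_c$ and $\delta>0$,
\[
|\beta(t^P,F)|\le\frac2n+C\exp(-cn),\qquad
\Prob\big(T_{\Lambda-\delta}(F)\le t^P\le T_{\Lambda+\delta}(F)\big)\ge1-\frac2{n\delta^2}-C\exp(-cn).
\]
\end{proposition}

\begin{proof}
Extend the sample to an infinite i.i.d.\ sequence. Then $H(u):=\#\{i\le\nu:F(Y_i)\le u\}$ is a Poisson process of rate $\mu$ on $[0,1]$. Let $\tau$ be its first jump time $u$ with $H(u)>\mu\Lambda(F^{-1}(u))$, and let $\tau=1$ if there is none. By optional stopping, $\E[H(\tau)/\mu-\tau]=0$.

The event $A:=\{\mu b<\nu\le n\}$ satisfies $\Prob(A^c)\le C\exp(-cn)$. On $A$ we have $F(t^P)=\tau$ and, as in \eqref{eq:hist}, $H(\tau)=\lfloor\mu\Lambda(t^P)\rfloor+1$. In all cases $H(\tau)\le\mu b+1$. Hence $|\beta(t^P,F)|\le1/\mu+2\Prob(A^c)$.

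By Kolmogorov's inequality, $\sup_u|H(u)-\mu u|\le\mu\delta$ with probability at least $1-1/(\mu\delta^2)$. On the intersection of this event with $A$, $t^P$ lies in the stated interval.
\end{proof}

For large $n$, the rule $t^P$ is thus $3n^{-1/2}$-prudent and has error $O(1/n)$. By Theorem~\ref{thm:lower}, no deterministic symmetric monotone rule has both properties.

A second remedy changes the test instead of the estimator. For any bounded measurable weight $\omega$, the function $\omega(x)l(x,y)$ still has zero conditional mean at the correct forecast. The choice of weight matters once the forecast is estimated. Dividing an error indicator by a data-dependent level is familiar from the analysis of the procedure of \citet{BH} and from backward conformal prediction \citep{GBJ}. Here it turns out to be the only choice that works.

\begin{proposition}\label{prop:weight}
Let $l^*(x,y):=l(x,y)/(1-\Lambda(x))$. For every exchangeable $(Y_1,\dots,Y_N)$ without ties,
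\[
\big|\E[l^*(t^h,Y_N)]\big|\le\frac1{N(1-b)} .
\]
Conversely, let $\omega:\R\to\R$ be bounded and right-continuous, and suppose that for i.i.d.\ data
\[
\sup_{F\in\mathcal D_c}\big|\E[\omega(t^h)\,l(t^h,Y_N)]\big|=o(n^{-1/2}).
\]
Then $\omega\cdot(1-\Lambda)$ is constant.
\end{proposition}

\begin{proof}
We have $l^*(x,y)=\one_{(y>x)}/(1-\Lambda(x))-1$. By the proof of Proposition~\ref{prop:loo},
\[
\frac1N\sum_{j=1}^Nl^*(t^h(y^{-j}),y_j)=\frac{1-\kappa/N}{1-L}-1=\frac{L-\kappa/N}{1-L},
\]
which does not involve $L'$. The first claim follows from \eqref{eq:round}.

For the converse, take $x_1,x_2$ with $\alpha_1:=\Lambda(x_1)<\alpha_2:=\Lambda(x_2)$. Use the construction in Step~3 of the proof of Theorem~\ref{thm:shepp}, with $m=2$, $j_i=r(\alpha_i)$ and $s_1=0$. Place the mass of $I_i$ on a right neighbourhood of $x_i$ that shrinks to $x_i$ as $n\to\infty$. By the convergence in Step~1, $\sqrt n\,\E[\omega(t^h)l(t^h,Y_N)]$ tends to
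\[
\omega(x_1)\E[B_{\alpha_1};B_{\alpha_1}\ge0]+\omega(x_2)\E[B_{\alpha_2};B_{\alpha_1}<0]
=\Big(\omega(x_1)-\omega(x_2)\frac{1-\alpha_2}{1-\alpha_1}\Big)\E[B_{\alpha_1}^+].
\]
So $\omega\cdot(1-\Lambda)$ has the same value at any two points where $\Lambda$ differs. Since $\Lambda$ is not constant, the claim follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

When $\Lambda$ is non-decreasing and non-constant, the analogy between the consistency of $\Lambda VaR$ and that of $VaR$ breaks down for estimated forecasts. A deterministic, symmetric and monotone estimator that is prudent on the scale $n^{-1/2}$ has a worst-case i.i.d.\ calibration error at least of that order. For the historical estimator, the constant is the value of an optimal stopping problem. Randomization or reweighting restores the rate $1/n$.

These are worst-case statements, and the least favourable distribution may depend on $n$. Their numerical importance depends on the levels. For returns with the two levels $1\%$ and $2\%$, we have $\gamma=10^{-4}$ and $V\approx4\cdot10^{-4}$, so rounding dominates at the usual window lengths. If $T_\Lambda$ is applied to losses with the two levels $95\%$ and $99\%$, then $\gamma=0.038$ and $V\approx0.07$. In that convention, a positive error means that losses exceed the forecast more often than announced.

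We have not determined whether the rate $(n\delta)^{-1}$ can be attained for $\delta\gg n^{-1/2}$ when $\Lambda$ takes more than two values.

\end{document}
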